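# How Often Must One Restore? Tight Oracle Bounds for Inexact-Restoration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inexact-Restoration method of Martínez improves feasibility at every iteration. We determine how far this frequency can be lowered, in a dimension-free oracle model. Outside restorations, a method sees the objective, its gradient, and one of two descriptions of the constraints: the Jacobian with the values of the Lagrangian and of the infeasibility norm, or the constraint values with the tangent subspace. Problems have bounded Lipschitz first derivatives, a uniform constraint qualification, a feasible starting point and a bounded initial gap. For small optimality tolerance $\varepsilon$, feasibility tolerance $\zeta\ge\varepsilon^2$ and at most $W$ restorations, the number of calls needed by the best randomized method has exact order
$$\varepsilon^{-2}+\big(\varepsilon^4\zeta^2(W+1)\big)^{-1/3}.$$
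Thus, when $\zeta=\varepsilon^2$, every method with $O(\varepsilon^{-2})$ calls needs $\Omega(\varepsilon^{-2})$ restorations, and never restoring costs $\Theta(\varepsilon^{-8/3})$ calls. The upper bound comes from a randomized tangent step, which can be made deterministic at a logarithmic cost.

**Key Words:** Nonlinear Programming, restoration methods, oracle complexity, lower bounds, randomized algorithms.

## 1 Introduction

An Inexact-Restoration (IR) method [1, 2, 3] alternates two operations. A restoration reduces the constraint violation by a fixed factor, and a tangent step reduces the objective or the Lagrangian on a linearization of the constraints. Restoration is left to a problem-dependent routine, which may be expensive. Martínez [1, Section 8] counts protection against "over-restoring" among the main virtues of the approach. His algorithm nevertheless calls that routine at every infeasible iterate. We ask how many of these calls are necessary.

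Let $\varepsilon$ be the tolerance on the tangent Cauchy direction, the optimality measure of [1, 4], and let $\zeta$ be the tolerance on infeasibility. Bueno and Martínez [5] proved an iteration bound of order $\zeta^{-1}+\varepsilon^{-2}$ for an IR method with a restoration phase in each iteration. The two terms balance at $\zeta=\varepsilon^2$. Bielschowsky and Gomes [6] save restorations by performing them only when the iterate leaves a cylinder around the feasible set. Landing methods [7] avoid exact restoration, but add a correction computed from the residual to every step.

Lower bounds of order $\varepsilon^{-2}$ are known for unconstrained problems [8] and for problems on a known polytope [9]. They count evaluations of the objective. We know of no published lower bound that separates restorations from other work and holds for all methods.

In this paper we find the exact rate of exchange between the two. For $\zeta=\varepsilon^2$ and $W\le\varepsilon^{-2}$ restorations, the optimal total number $Q$ of calls satisfies
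$$Q^3\,(W+1)\asymp\varepsilon^{-8}.$$
So, at this tolerance, a method that keeps the bound $O(\varepsilon^{-2})$ must spend a fixed fraction of its calls on restoration in the worst case. This holds whatever its step rule, acceptance test or use of randomness. On the other hand, skipping restorations is cheaper than the usual estimate suggests. That estimate adds up a second-order loss of feasibility per tangent step and gives $\varepsilon^{-4}$ calls for $W=0$. The true order is $\varepsilon^{-8/3}$.

Several tools come from elsewhere. Our algorithm uses the cylinder of [6]. Its gain of half an order is that of randomized quadrature and randomized integrators [10, 11, 12, 13]. Replacing randomness by bisection on function values has a precedent in [14]. The lower bound combines chains of hidden random directions [8, 15] with the many small independent perturbations used in lower bounds for quadrature [10]. The new element is a chain whose links can be read from the residual of the constraints at once, but from their derivatives only piece by piece.

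Section 2 contains the model and the main theorem. The algorithm is analyzed in Section 3. The hard problems are built in Section 4, and the lower bound is proved in Section 5. Section 6 shows that the conclusion changes if there are no bounds or if the constraints are smoother. Section 7 collects conclusions and open questions.

## 2 Description of the Model

The problem is
$$\text{Minimize } f(x)\ \text{ s. t. }\ C(x)=0,\quad x\in\Omega\subset\mathbb R^n, \tag{1}$$
where $C$ takes values in $\mathbb R^m$. It comes with a starting point $x^0\in\Omega$ and a restoration procedure $R:\Omega\to\Omega$. We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $L(x,\lambda)=f(x)+\langle C(x),\lambda\rangle$.

Given $K\ge1$ and $r\in[0,1)$, the class $\mathcal P(K,r)$ consists of the problems, in all dimensions, with the following properties.

**H1.** $\Omega$ is closed and convex, $C(x^0)=0$ and $f(x^0)-\inf_\Omega f\le K$.

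**H2.** On $\Omega$, both $\nabla f$ and $C'$ are bounded by $K$ and $K$-Lipschitz.

**H3.** If $x\in\Omega$ and $|C(x)|\le1/K$, every vector of norm at most $1/K$ equals $C'(x)e$ for some $e$ with $x+e\in\Omega$ and $|e|\le1$.

**H4.** For all $x\in\Omega$, $\ |C(R(x))|\le r|C(x)|$ and $|R(x)-x|\le K|C(x)|$.

H3 is Robinson's constraint qualification [16] with a uniform constant. H4 consists of conditions (5) and (6) of [1].

For $x\in\Omega$, let
$$\pi(x)=\{z\in\Omega \mid C'(x)(z-x)=0\},\qquad d_{tan}(x)=P_{\pi(x)}\big(x-\nabla f(x)\big)-x,$$
where $P$ denotes orthogonal projection. Using $\nabla L(x,\lambda)$ in place of $\nabla f(x)$ gives the same vector. An *$(\varepsilon,\zeta)$-solution* is a point $x\in\Omega$ with $|d_{tan}(x)|\le\varepsilon$ and $|C(x)|\le\zeta$.

A method knows $\Omega$, $x^0$ and all the parameters. It learns the rest through calls at points of $\Omega$ of its choice. A *restoration call* returns $R(x)$ and $C(x)$. An *optimality call* has one of two types, fixed for the whole run.

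**Type J.** Given $x$ and $\lambda$, it returns $f(x)$, $\nabla f(x)$, $C'(x)$, $|C(x)|$ and $L(x,\lambda)$.

**Type V.** Given $x$, it returns $f(x)$, $\nabla f(x)$, $C(x)$ and the subspace $\ker C'(x)$.

Type J supplies the quantities that appear in Algorithms 2.1 and 2.2 of [1] outside the feasibility phase. Type V supplies the tangent set and allows any merit function or filter built on $f$ and $C$. The only thing withheld is the pair $(C(x),C'(x))$. This pair determines the Newton and gradient restorations of [1, Section 6], so obtaining it is charged as a restoration.

Formally, the calls and the output are measurable functions of a random seed and the previous answers. Computation is free, and steps need not be tangent. Let $Q(\varepsilon,\zeta,W)$ be the least $Q$ for which some method with at most $Q$ calls, at most $W$ of them restorations, returns an $(\varepsilon,\zeta)$-solution with probability at least $2/3$ on every problem of $\mathcal P(K,r)$. Put
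$$\Phi=\varepsilon^{-2}+\big(\varepsilon^4\zeta^2(W+1)\big)^{-1/3}.$$

**Theorem 2.1.** There are absolute constants $K_0,\varepsilon_0,c>0$ with the following property. Let $K\ge K_0$, $r\in[0,1)$, $0<\varepsilon\le\varepsilon_0$, $\zeta\ge\varepsilon^2$ and $W\in\{0,1,2,\dots\}$. Then, for either type of optimality call,
$$c\,\Phi\le Q(\varepsilon,\zeta,W)\le c'\,\Phi,$$
where $c'$ depends only on $K$ and $r$. The lower bound already holds for problems in which $\Omega$ is a box, $f$ and $C$ are $C^\infty$, restoration is exact, and Assumptions A1–A5 of [1] are satisfied.

**Corollary 2.1.** Under the same hypotheses, let $\zeta=\varepsilon^2$, and let a restoration cost as much as $\mu\ge1$ optimality calls. The optimal worst-case cost has order $\min\{\mu^{1/4}\varepsilon^{-2},\ \varepsilon^{-8/3}\}$.

*Proof.* A method of cost at most $X$ has $Q\le X$ and $W\le X/\mu$. Hence $X^3(1+X/\mu)\ge c^3\varepsilon^{-8}$, which gives the lower bound. For the upper bound take $W=\lfloor\varepsilon^{-2}\mu^{-3/4}\rfloor$. □

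## 3 An Algorithm with Few Restorations

In this section $0<\varepsilon\le1$ and $\zeta\ge\varepsilon^2$. The constants in $O(\cdot)$ depend only on $K$ and $r$. For $x\in\Omega$ and a matrix $J$, let $P_{x,J}$ be the projection on $\{e\mid x+e\in\Omega,\ Je=0\}$. This set contains $0$, so $|P_{x,J}(d)|\le|d|$.

Given a small constant $\kappa\in(0,1/(2K^2)]$, define
$$\rho=\frac{\min\{\zeta,\varepsilon\}}K,\qquad V=\min\Big\{W+1,\frac{\varepsilon^2}{\rho^2}\Big\},\qquad \delta=\kappa(\varepsilon\rho^2V)^{1/3}.$$
Then $\varepsilon^2/K\le\rho\le\varepsilon/K$, $V\ge1$ and $\delta\le\kappa\varepsilon$. A counter $N_R$ starts at zero. Iteration $k$ is as follows.

**Algorithm 3.1**

**Step 1.** *Tangent Cauchy direction.* If $|d_{tan}(x^k)|\le\varepsilon$, return $x^k$. Otherwise set $d=\delta\, d_{tan}(x^k)/|d_{tan}(x^k)|$.

**Step 2.** *Random tangent set.* Draw $t$ uniformly from $[0,1]$. Set $J=C'(x^k+td)$ and $z=x^k+P_{x^k,J}(d)$.

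**Step 3.** *Restoration on demand.* If $|C(z)|\le\rho$, set $x^{k+1}=z$. Otherwise increase $N_R$ by one; then give up if $N_R\ge V$, and set $x^{k+1}=R(z)$ if $N_R<V$.

Only the kernels of the Jacobians are used, so both types of call suffice. At most $W$ restorations are performed.

**Lemma 3.1.** Let $x,x+d\in\Omega$, $|C(x)|\le1/K$, $|d|\le1$ and $|J-C'(x)|\le1/(2K)$. Then $|P_{x,J}(d)-d|\le4K|Jd|$.

*Proof.* Assume $Jd\ne0$. The set $Z=\{e\mid x+e\in\Omega,\ |e|\le1\}$ is compact and convex. By H3, the support function of $J(Z)$ is at least $1/(2K)$ on unit vectors. So $J(Z)$ contains the ball of that radius about the origin.

Put $\tau=2K|Jd|$ and choose $e\in Z$ with $Je=-Jd/\tau$. The vector $(d+\tau e)/(1+\tau)$ belongs to the set on which we project, and its distance from $d$ is at most $2\tau$. □

**Lemma 3.2.** Suppose that $|C(x^k)|\le\rho$ and Step 2 is reached. If $\kappa$ is small enough, then $f(z)\le f(x^k)-\varepsilon\delta/2$, $\ |C(z)|\le(2-r)\rho$, and
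$$|C(z)|^2\le|C(x^k)|^2+2\langle C(x^k),\xi\rangle+O(\delta^4+\rho\delta^3), \tag{2}$$
where $\xi=C(x^k+d)-C(x^k)-Jd$. The mean of $\xi$ with respect to $t$ is zero.

*Proof.* Write $x=x^k$ and $d'=z-x$. We have $|J-C'(x)|\le K\delta$ and $C'(x)d=0$. Thus $|Jd|\le K\delta^2$, and Lemma 3.1 gives $|d'-d|=O(\delta^2)$.

The projection inequality gives $\langle\nabla f(x),d_{tan}(x)\rangle\le-|d_{tan}(x)|^2$. Therefore $f(z)\le f(x)-\varepsilon\delta+O(\delta^2)$. Since $\delta\le\kappa\varepsilon$, the first claim follows.

On the segment from $x+d$ to $x+d'$, the Jacobian differs from $J$ by at most $2K\delta$. Since $Jd'=0$,
$$C(z)=C(x+d)+J(d'-d)+O(\delta^3)=C(x)+\xi+O(\delta^3). \tag{3}$$
Moreover, $\xi=\int_0^1[C'(x+sd)-C'(x+td)]\,d\;ds$. Hence $|\xi|\le K\delta^2$ and $\xi$ has mean zero. The second claim follows from $\delta^2\le\kappa^2K\rho$, and (2) follows by squaring (3). □

**Theorem 3.1.** For a suitable $\kappa=\kappa(K,r)$, Algorithm 3.1 makes $O(\Phi)$ calls and returns an $(\varepsilon,\zeta)$-solution with probability at least $2/3$.

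*Proof.* Since $r(2-r)\le1$, Lemma 3.2 and H4 give $|C(x^k)|\le\rho$ for all $k$. So a point returned at Step 1 is a solution.

A restoration increases $f$ by at most $2K^2\rho$. All of them together increase it by at most $2K^2\rho V\le2K^2\varepsilon^2/\rho\le2K^3$. By H1 and Lemma 3.2, every run has $O(1/(\varepsilon\delta))$ iterations. For fixed $\kappa$ this is $O(\Phi)$.

For the analysis, perform also the restoration at which the algorithm gives up. Each restoration reduces $|C|^2$ by at least $(1-r^2)\rho^2$. Take expectations in (2), sum over the iterations and use $C(x^0)=0$. We obtain
$$(1-r^2)\rho^2\,\mathbb E N_R=O\Big(\frac{\delta^4+\rho\delta^3}{\varepsilon\delta}\Big). \tag{4}$$
Therefore
$$\mathbb EN_R=O\big(\kappa^3V+\kappa^2V^{2/3}(\rho/\varepsilon)^{1/3}\big)\le V/3$$
for small $\kappa$. By Markov's inequality, the algorithm gives up with probability at most $1/3$. □

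**Theorem 3.2.** There is a deterministic method, for either type of call, that always finds an $(\varepsilon,\zeta)$-solution with at most $W$ restorations and $O(\Phi\log(2/\varepsilon))$ calls.

*Proof.* We change only the choice of $t$. Let $x=x^k$ and $\psi(s)=|C(x+sd)|^2$. Bisect $[0,1]$ repeatedly, keeping a half on which $\psi$ has the larger mean slope, until the length is at most $\delta$. Take $t$ in the final interval. That interval contains a point $s$ with $\psi'(s)\ge\psi(1)-\psi(0)$.

Along the segment, both $C(x+sd)-C(x)$ and $C'(x+sd)d$ are $O(\delta^2)$. Also, $|C'(x+sd)d-Jd|\le K\delta^3$. Hence
$$2\langle C(x),\xi\rangle=\psi(1)-\psi(0)-\psi'(s)+O(\delta^4+\rho\delta^3)\le O(\delta^4+\rho\delta^3).$$
So (4) holds for $N_R$ itself, and the method never gives up if $\kappa$ is small. □

## 4 Construction of the Hard Problems

The problems consist of $T$ stretches that must be traversed in order. Along stretch $j$, the constraints drift by $q$ small orthogonal increments. These add up to a vector $v_j$, which is needed to discover the direction of the next stretch. A Jacobian shows one increment, whereas a restoration shows all of them.

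Let $T,q,\nu$ be positive integers and let $a,h>0$. Put $m=q\nu$, $D=qh$ and $b=h^2\sqrt q$. We assume
$$h\le a\le1,\qquad a^2\le b\le a,\qquad aDT\le1. \tag{5}$$
Since $D^2=q^{3/2}b$, it follows that $D\ge a$ and $a^2T\le1$.

Split the coordinates of $\mathbb R^m$ into $q$ blocks of size $\nu$. For $j=1,\dots,T$, take unit vectors $u_j$ and $v_j=\sum_{l=1}^qv_{j,l}$ in $\mathbb R^m$, where $v_{j,l}$ is supported on block $l$ and has norm $q^{-1/2}$. Set $v_0=v_{0,l}=0$. We require
$$m\|u_j\|_4^4\le4,\qquad m\|v_j\|_4^4\le4,\qquad |v_i-v_j|\ge1\quad(i\ne j). \tag{6}$$
By Hölder's inequality, $\|u_j\|_1\ge\sqrt m/2$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi_1=\max\chi'\ge1$, and define
$$\Lambda(s)=\int_0^s\chi(|\tau|-1)\,d\tau,\qquad B(s)=1+\tanh s,\qquad E_j(p)=1-\chi\big(4|p/a-v_j|-1\big).$$
Thus $\Lambda=0$ on $[-1,1]$ and $\Lambda'(s)=1$ for $|s|\ge2$. Also, $E_j(p)=1$ if $|p/a-v_j|\le1/4$, and $E_j(p)=0$ if $|p/a-v_j|\ge1/2$. By (6), at any $p$ at most one $E_j$ has a nonzero value or derivative.

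The variable is $x=(x_1,\dots,x_T,p,w^+,w^-)$, with each component in $\mathbb R^m$. We take $x^0=0$ and
$$\Omega=\{x\mid \|x_j\|_\infty\le16D/\sqrt m\ \ \forall j,\quad \|p\|_\infty\le3T,\quad 0\le w^\pm\le7T\}.$$
Write $s_j=\langle u_j,x_j\rangle$ and $s_{T+1}=0$. The drift along stretch $j$ is
$$G_j(s)=b\sum_{l=1}^q\chi\Big(\frac{s-2D}h-l+1\Big)(v_{j,l}-v_{j-1,l}).$$
It vanishes for $s\le2D$ and equals $b(v_j-v_{j-1})$ for $s\ge3D$. At any $s$, at most one summand has a nonzero derivative. Hence
$$|G_j|\le2b,\qquad |G_j'|\le2\chi_1h\le2\chi_1a,\qquad |G_j''|\le2\max|\chi''|. \tag{7}$$

With $A=1+64\chi_1$ and $\gamma=1/(1000\chi_1)$, the problem is given by
$$C(x)=w^+-w^--\frac ba\,p+\sum_{j=1}^TG_j(s_j), \tag{8}$$
$$\begin{aligned}f(x)={}&-a^2\sum_{j=1}^T\Big\{A\Lambda(s_j/a)+\gamma\big[E_{j-1}(p)+\chi(s_{j+1}/a-1)\big]B(s_j/a)\Big\}\\&+a^2\sqrt{1+|p/a|^2}+\frac{32a^2}{b\sqrt m}\sum_{i=1}^m(w_i^++w_i^-).\end{aligned} \tag{9}$$

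We often *shift* the difference $w^+-w^-$ to a target in $[-7T,7T]^m$. To raise its $i$th entry, we lower $w_i^-$, and we raise $w_i^+$ only after $w_i^-$ has reached zero. Lowering is symmetric. A shift respects the bounds, and $|\Delta w_i^+|+|\Delta w_i^-|$ equals the absolute change of the $i$th difference. A shift to zero only lowers variables.

Define $R(x)$ by shifting $w^+-w^-$ to $w^+-w^--C(x)$. By (5), (7) and (8), this target lies in $[-5T,5T]^m$. Note that $R(x)$ is determined by $x$ and $C(x)$.

**Lemma 4.1.** There is an absolute constant $K_0$ such that this problem belongs to $\mathcal P(K,r)$ for all $K\ge K_0$ and $r\in[0,1)$. It also satisfies A1–A5 of [1].

*Proof.* Here the constants in $O(\cdot)$ are absolute. We have $C(0)=0$ and $f(0)\le a^2$. Since $|s_j|\le16D$, we have $f\ge-O(aDT+a^2T)=-O(1)$ on $\Omega$. This is H1.

Each $\partial f/\partial s_j$ is $O(a)$, and the gradient in $(p,w^\pm)$ is $O(1)$. So $|\nabla f|=O(1+a\sqrt T)=O(1)$. In the variables $(s,p)$, the Hessian of $f$ is the sum of three bounded matrices: a tridiagonal one with bounded entries, the Hessian of at most one term containing an $E_j$, and that of the square root. The map $x\mapsto(s,p)$ has norm one, so $\nabla f$ is $O(1)$-Lipschitz. By (7) and the Cauchy–Schwarz inequality, $|C'|=O(1+a\sqrt T)$ and $C'$ is $O(1)$-Lipschitz. This is H2.

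If $|C(x)|\le1$, the entries of $w^+-w^-$ are at most $5T+1$ in absolute value. So this difference can be shifted by any vector of norm at most one, which gives H3. Also, $C(R(x))=0$ and $|R(x)-x|\le|C(x)|$, which gives H4.

Assumptions A1–A3 of [1] ask for a compact convex domain and Lipschitz derivatives, and they hold. A4 asks that at each feasible point $m$ variables strictly inside their bounds have independent Jacobian columns. If $w_i^+\ne w_i^-$, one of these two variables is strictly inside its bounds, because they differ by at most $5T$. If $w_i^+=w_i^-$, then $|p_i|\le2aT<3T$. In both cases the column is a nonzero multiple of the $i$th coordinate vector.

Finally, A5 asks that $|C|^2$ have no infeasible stationary point in $\Omega$. This holds because $C$ decreases linearly to zero along the segment from $x$ to $R(x)$. □

**Lemma 4.2.** Let $c_1=\gamma B'(2)/(8+2\chi_1)$. If $x\in\Omega$, $|C(x)|\le b/32$ and $s_T\le a$, then $|d_{tan}(x)|\ge c_1a$.

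*Proof.* Suppose that $\eta=|d_{tan}(x)|<c_1a$, and note that $c_1<1/200$. Let $z=x+d_{tan}(x)$. By the projection inequality,
$$\langle\nabla f(x),z'-z\rangle\ge-\eta|z'-z|\qquad\text{for all } z'\in\pi(x). \tag{10}$$
Below, $s_j$ and $p$ refer to $x$, and $z_j,p_z,w_z^\pm$ are components of $z$.

*Moving along a stretch.* Let $j$ satisfy $s_j\le3D$, and put $\hat x_j=(16D/\sqrt m)\,\mathrm{sign}(u_j)$. Then
$$\langle u_j,\hat x_j\rangle\ge8D,\qquad\langle u_j,z_j\rangle\le4D,\qquad|\hat x_j-z_j|\le32D.$$
Move $z_j$ toward $\hat x_j$ until $\langle u_j,z_j\rangle$ has grown by a small $\tau>0$. This move has length at most $8\tau$. To remain in $\pi(x)$, shift $w_z^+-w_z^-$ by $-\tau G_j'(s_j)$. This is possible for small $\tau$, since the entries of that difference lie strictly between $-7T$ and $7T$.

The whole move has length at most $(8+2\chi_1)\tau$. The shift changes the last term of (9) by at most $32\tau|G_j'(s_j)|$, because $a^2\le b$. So (10) gives
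$$-\frac{\partial f}{\partial s_j}\le32|G_j'(s_j)|+(8+2\chi_1)\eta.$$
All contributions to $-\partial f/\partial s_j$ are nonnegative. Therefore
$$A\Lambda'(s_j/a)+\gamma\big[E_{j-1}(p)+\chi(s_{j+1}/a-1)\big]B'(s_j/a)<\frac{32}a|G_j'(s_j)|+\gamma B'(2). \tag{11}$$

By (7), the right-hand side is less than $A$, so $|s_j|<2a$. Thus every index is either *idle* ($|s_j|<2a$) or *finished* ($s_j>3D$). In both cases $G_j'(s_j)=0$.

For an idle index, (11) now gives $E_{j-1}(p)+\chi(s_{j+1}/a-1)<1$. In particular, an idle index is never followed by a finished one. Since $T$ is not finished, the finished indices are $1,\dots,j$ for some $j\in\{0,\dots,T-1\}$. For this $j$,
$$\sum_iG_i(s_i)=bv_j,\qquad |p/a-v_j|>1/4.$$

*Moving $p$.* Define $e=p_z/a-v_j+C(x)/b$. Since $z\in\pi(x)$ and all $G_i'(s_i)$ vanish, we have $w_z^+-w_z^-=be$. With $y=p/a$,
$$|y-v_j-e|\le c_1+1/32\le1/16,\qquad\text{so}\qquad|e|\ge3/16.$$
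Obtain $z'$ from $z$ by replacing $p_z$ with $p_z-ae=a(v_j-C(x)/b)$ and shifting $w_z^+-w_z^-$ to zero. Then $z'\in\pi(x)$ and $|z'-z|\le2a|e|$. The terms containing the $E_i$ contribute at most $8\gamma\chi_1a=0.008a$ to the norm of $\nabla_pf$. Hence
$$-\frac{\langle\nabla f(x),z'-z\rangle}{a^2}\ge\frac{32\|e\|_1}{\sqrt m}+\frac{\langle y,e\rangle}{\sqrt{1+|y|^2}}-0.008|e|. \tag{12}$$

By (6), the entries of $v_j$ that exceed $32/\sqrt m$ in absolute value form a vector of norm at most $1/16$. So $\langle v_j,e\rangle\ge-32\|e\|_1/\sqrt m-|e|/16$, and
$$\langle y,e\rangle+\frac{32\|e\|_1}{\sqrt m}\ge|e|^2-\frac{|e|}8\ge\frac{|e|^2}3.$$
Moreover, $1\le\sqrt{1+|y|^2}\le3+|e|\le17|e|$. The right-hand side of (12) is therefore at least $(1/51-0.008)|e|\ge|e|/100$. Now (10) gives $\eta\ge a/200$, a contradiction. □

## 5 Lower Bound for Every Method

Exact values of $|C|$ and $L$ depend on all the increments at once. We show that they give only a few linear measurements of each, and then use the following standard fact.

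**Lemma 5.1.** Let $v$ be uniform on a sphere centered at the origin of $\mathbb R^\nu$, and let $N<\nu$. Suppose that each of the vectors $e_1,\dots,e_N$ is a function of the inner products of $v$ with the preceding ones and of a random element independent of $v$. Then the projection of $v$ on their span has mean square at most $N|v|^2/(\nu-N)$.

*Proof.* Condition on the independent element. By orthonormalizing, and enlarging the span when needed, we may assume that the $e_i$ are orthonormal. Given the first $i-1$ inner products, the component of $v$ orthogonal to $e_1,\dots,e_{i-1}$ is uniform on a sphere of that complement. This follows by induction from rotation invariance. So $\mathbb E\langle v,e_i\rangle^2\le|v|^2/(\nu-i+1)$. Sum over $i$. □

**Lemma 5.2.** Let $K\ge K_0$. Suppose that (5) holds, $T=4(W+1)$, $\varepsilon<c_1a$ and $\zeta\le b/32$. Then $Q(\varepsilon,\zeta,W)>Tq/64$ for both types of call.

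*Proof.* Consider a method with $Q\le Tq/64$ calls, at most $W$ of them restorations. Draw the *hidden vectors* $u_j$ and $v_{j,l}$ independently and uniformly from their spheres. We let $\nu\to\infty$ with all other parameters fixed. Write the hidden vectors as normalized Gaussian vectors. By the law of large numbers, $m\|u_j\|_4^4$ and $m\|v_j\|_4^4$ tend to $3$ in probability, and $\langle v_i,v_j\rangle$ tends to $0$ for $i\ne j$. So (6) holds with probability tending to one.

For Type V we present the constraints as $SC(x)=0$, where $S$ is an independent, uniformly distributed orthogonal matrix. We keep the same $R$. This affects neither Lemma 4.1 nor the set of $(\varepsilon,\zeta)$-solutions.

*Truncated problems.* Define $f_j$ and $C_j$ by setting $s_i=0$ for $i>j$ and $E_i=0$ for $i\ge j$ in (8) and (9). Call $x$ *$j$-safe* if
$$|s_i|<a\quad(i>j),\qquad |p/a-v_i|>1/2\quad(i\ge j).$$
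In a neighborhood of a $j$-safe point, $f=f_j$ and $C=C_j$.

*A simulated run.* The simulation goes through stages $j=1,2,\dots$. In stage $j$, the vectors $u_1,\dots,u_j$, the vectors $v_1,\dots,v_{j-1}$ and some blocks of $v_j$ have been *disclosed*. To *measure* an undisclosed hidden vector is to read its inner product with a vector already computed. A call at $x$ is treated as follows.

1. Measure every undisclosed $u_i$ against $x_i$, and every undisclosed $v_{i,l}$ against $p$.
2. For a restoration call, disclose $v_j$. For an optimality call, disclose the block $v_{j,l}$ with $l-1<(s_j-2D)/h<l$, if there is one.
3. Answer the call using $f_j$ and $C_j$ in place of $f$ and $C$.
4. If the call was a restoration, or was call number $\lceil q/16\rceil$ of the stage, disclose $v_j$ and $u_{j+1}$ and pass to stage $j+1$.

Operation 1 is also applied to the output. The stage never exceeds $1+W+16Q/q\le T/2$.

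*The answers need only measurements.* The function $f_j$ involves only disclosed vectors. After operation 2, the same is true of $C_j'(x)$, and of the restored point in a restoration call. Furthermore,
$$C_j(x)=Y+\sum_l\alpha_lv_{j,l}, \tag{13}$$
where the vector $Y$ and the scalars $\alpha_l$ are computed from $x$ and disclosed vectors. The blocks $v_{j,l}$ are orthogonal and have known norms. So, for Type J, we obtain $|C_j(x)|$ and $\langle C_j(x),\lambda\rangle$ by measuring the undisclosed blocks of $v_j$ against $Y$ and $\lambda$.

For Type V, let $c^1,c^2,\dots$ be the vectors (13) at the successive calls. Let $e^1,e^2,\dots$ be their Gram–Schmidt orthonormalization, with dependent vectors skipped. Given the hidden vectors, the seed and $Se^1,\dots,Se^{i-1}$, the vector $e^i$ is determined, and $Se^i$ is uniform on the unit sphere orthogonal to $Se^1,\dots,Se^{i-1}$. We may therefore replace the $Se^i$ by the successive columns of an independent uniform orthogonal matrix. This does not change the joint law of the hidden vectors and the simulated run.

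After this replacement, the answers $Sc^i$ depend only on that matrix and on the inner products $\langle c^i,c^{i'}\rangle$. Residuals of earlier stages are fully known, and those of the current stage have the form (13). So these inner products are obtained by measuring each undisclosed block of $v_j$ against at most $Q$ known vectors.

*The simulated run is the true run.* For both types, each hidden vector is accessed before its disclosure only through at most $(Q+3)^2$ measurements. Apply Lemma 5.1 to it in its own coordinate space, with all the other randomness as the independent element. Put $\sigma=a/(32D)\le1/32$. By Markov's inequality and a union bound, the following event has probability tending to one: for every hidden vector, the projection on the span of its measurement directions has norm at most $\sigma$ times the norm of the vector.

Assume this event, and let $x$ be a call point or the output, in stage $j$. For $i>j$,
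$$|s_i|\le\sigma|x_i|\le16D\sigma<a.$$
For $i\ge j$, fewer than $q/16$ blocks of $v_i$ were disclosed before $x$ was chosen. Their sum has norm less than $1/4$. By the Cauchy–Schwarz inequality, the other blocks contribute at most $\sigma|p|$ to $\langle p,v_i\rangle$. Thus $\langle p,v_i\rangle\le|p|/2$, and
$$|p/a-v_i|^2\ge|p/a|^2-|p/a|+1\ge3/4.$$
So $x$ is $j$-safe. By induction on the calls, the simulated run (with the original $S$) coincides with the true run, and its output has $s_T<a$.

If (6) also holds, Lemma 4.2 shows that the output is not an $(\varepsilon,\zeta)$-solution. Hence the probability of success, conditional on (6), tends to zero. For large $\nu$, the method succeeds with probability less than $2/3$ on some problem of the class. □

The remaining term is obtained from a chain of the kind used in [8].

**Lemma 5.3.** After enlarging the absolute constant $K_0$ if necessary, $Q(\varepsilon,\zeta,W)\ge\lfloor a^{-2}\rfloor$ whenever $K\ge K_0$, $0<a\le1$ and $\varepsilon<c_1a$.

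*Proof.* Take $D=a$ and $T=\lfloor a^{-2}\rfloor$. Keep $x_1,\dots,x_T$ with their bounds, and add one variable $w\in[-1,1]$. Let $C=w$, and let $R$ set $w$ to zero. With $s_0=2a$, define
$$f=-a^2\sum_{j=1}^T\big[\Lambda(s_j/a)+\chi(s_{j-1}/a-1)B(s_j/a)\big].$$
The estimates for $f$ in Lemma 4.1 apply, and the conditions on $C$ and $R$ are immediate.

Suppose $|d_{tan}(x)|<c_1a$. The first move in the proof of Lemma 4.2 gives
$$\Lambda'(s_j/a)+\chi(s_{j-1}/a-1)B'(s_j/a)<8c_1<B'(2)$$
whenever $s_j\le3a$. This is impossible if $s_{j-1}\ge2a$. By induction, $s_T>3a$.

Now draw the $u_j$ at random. At each call, measure the undisclosed $u_i$ against $x_i$, disclose the first of them, and answer with $s_i=0$ for the others. Measure also at the output. As in Lemma 5.2, with probability tending to one all measured values have absolute value less than $a$. The answers are then correct. With fewer than $T$ calls, $u_T$ remains undisclosed, so the output has $s_T<a$ and is not a solution. □

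**Proof of Theorem 2.1.** The upper bound is Theorem 3.1. For the lower bound, put
$$M=2/c_1,\qquad\varepsilon_0=1/M,\qquad a=M\varepsilon,\qquad b=M^2\zeta,\qquad T=4(W+1).$$
Then $a\le1$, $a^2\le b$, $\varepsilon<c_1a$ and $\zeta\le b/32$. Lemma 5.3 gives $Q(\varepsilon,\zeta,W)\ge\varepsilon^{-2}/(2M^2)$.

If $T>a^2/(2b^2)$, then $\zeta^2(W+1)>\varepsilon^2/(8M^2)$. So $\Phi$ is at most an absolute constant times $\varepsilon^{-2}$, and we are done.

Otherwise $b\le a$, and the number $\bar q=(a\sqrt b\,T)^{-4/3}$ satisfies $\bar q\ge2b^2/a^4\ge2$. Take $q=\lfloor\bar q\rfloor$ and $h=b^{1/2}q^{-1/4}$. Then $q\ge b^2/a^4$, which gives $h\le a$. Also $aDT=(q/\bar q)^{3/4}\le1$. So (5) holds, and Lemma 5.2 gives
$$Q(\varepsilon,\zeta,W)>\frac{T\bar q}{128}=\frac{(a^4b^2T)^{-1/3}}{128}.$$
This is an absolute constant times the second term of $\Phi$. Together with the first bound, it proves the theorem. □

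## 6 Two Cases with Cheaper Feasibility

The hard problems use bounds on the variables to turn a residual of order $\varepsilon^2$ into a displacement of order $\varepsilon$. They also use the fact that only first derivatives have controlled Lipschitz constants, as in [1]. Both features are necessary for the conclusion that $\Omega(\varepsilon^{-2})$ restorations are needed. Constants in $O(\cdot)$ again depend only on $K$ and $r$.

**Theorem 6.1.** Assume H1–H4 with $\Omega=\mathbb R^n$, and let $0<\zeta\le\varepsilon\le1$. An $(\varepsilon,\zeta)$-solution can be found with probability at least $2/3$ using $O(\varepsilon^{-2})$ optimality calls of either type and $O(1+\log(\varepsilon/\zeta))$ restorations.

*Proof.* Apply Theorem 3.1 with $W=0$ and both tolerances equal to $\kappa'\varepsilon$, where $\kappa'\le1/K$ is a small constant. Let $x$ be the result. Restore repeatedly until a point $y$ with $|C(y)|\le\zeta$ is reached. By H4, this takes the stated number of calls, and $|y-x|\le K\kappa'\varepsilon/(1-r)$.

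By H3, the Jacobians at $x$ and $y$ have right inverses of norm at most $K$. So the projections on their kernels differ by at most $2K|C'(x)-C'(y)|$. Therefore $|d_{tan}(y)|\le|d_{tan}(x)|+O(|y-x|)\le\varepsilon$ for small $\kappa'$. □

**Theorem 6.2.** Assume H1–H4, and suppose that $C''$ exists and is $K$-Lipschitz on $\Omega$. For $0<\varepsilon\le1$, an $(\varepsilon,\varepsilon^2)$-solution can be found with probability at least $2/3$ using $O(\varepsilon^{-2})$ calls of Type J and no restoration.

*Proof.* Run Algorithm 3.1 with $\rho=\varepsilon^2/K$, $V=1$ and $\delta=\kappa\varepsilon$. Replace Step 2 by an antithetic rule, in the manner of [11]. With $x=x^k$ and $t$ uniform in $[0,1]$, set
$$d_1=P_{x,\,C'(x+d/2)}(d),\qquad J=\tfrac12\big[C'(x+td_1)+C'(x+(1-t)d_1)\big],\qquad z=x+P_{x,J}(d_1).$$
By Lemma 3.1, $|d_1-d|=O(\delta^2)$. Taylor expansion about $x+d_1/2$ then gives $J=C'(x+d/2)+O(\delta^2)$. Hence $|Jd_1|=O(\delta^3)$, and Lemma 3.1 gives $|z-x-d_1|=O(\delta^3)$. In particular, $f$ still decreases by at least $\varepsilon\delta/2$.

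The mean of $Jd_1$ is $C(x+d_1)-C(x)$. As in (3), $C(z)=C(x)+\xi+O(\delta^4)$, where $\xi=\mathbb E[Jd_1]-Jd_1$ has mean zero and is $O(\delta^3)$. The argument that led to (4) gives
$$\mathbb EN_R=O\Big(\frac{\delta^6+\rho\delta^4}{\varepsilon\delta\rho^2}\Big)=O(\kappa^3).$$
This is at most $1/3$ for small $\kappa$. □

## 7 Final Remarks

For the class and the oracles considered here, we draw three conclusions.

1. Methods with $O(\varepsilon^{-2})$ calls exist exactly when $W+1$ is at least of order $\varepsilon^2/\zeta^2$. At $\zeta=\varepsilon^2$, this justifies restoring as often as in [1], up to a constant factor. At $\zeta=\varepsilon$, no restoration is needed.

2. Below this threshold, dividing the number of restorations by a factor multiplies the number of calls by its cube root, up to constants.

3. Second-order information alone does not help. In Section 5, all derivatives of $f_j$ and $C_j$ at the call point involve only disclosed vectors. So the lower bound survives if Type J calls return them. What helps in Theorem 6.2 is a uniform bound on the variation of $C''$.

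The lower bound requires a dimension that grows as $\varepsilon$ decreases. Some growth is unavoidable, since $m$ values of the Lagrangian determine $C(x)$. The exact dependence on the dimension is not determined here, nor is the complexity for $\zeta<\varepsilon^2$. We also do not know whether deterministic methods need the logarithm in Theorem 3.2.
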